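# Lambda-Policy Iteration with Randomization for Contractive Models: Short Proofs of Well-Posedness and Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Johansson and Mårtensson proved that $\lambda$-policy iteration with randomization is well-posed and convergent in contractive models with infinitely many policies. We give a shorter proof, in which the terms of the series defining an update are estimated before they are summed. A single estimate then shows both that the update exists and that it reduces the error by the contraction modulus. Neither the cost functions of policies nor any lemma on the $\lambda$ operator is needed. Adding one term to the estimate removes the condition on the initial function, which those authors could drop only for linear models.

## 1. Introduction

Many algorithms of dynamic programming (DP) lie between value iteration (VI) and policy iteration (PI). In optimistic PI, studied by Puterman and Shin (1978), the operator of a greedy policy is applied finitely many times. In $\lambda$-PI, due to Bertsekas and Ioffe (1996), all powers of this operator are averaged with geometric weights. A random choice between such a step and a VI step gives $\lambda$-PI with randomization ($\lambda$-PIR), analyzed for finitely many policies in (Bertsekas, 2018, Section 2.5.3).

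Infinitely many policies were treated by Li et al. (2020). They first show that the averaged operator exists point-wise, preserves boundedness, contracts, and is monotone. They then bound each iterate above by VI, and below by the cost function of a policy, which is in turn compared with the optimal cost. Belhenniche and Chertovskih (2024) take the same route for Ćirić contractions, and we know of no shorter proof in the literature.

Our starting point is a known two-sided bound for optimistic PI, found for instance in (Sargent and Stachurski, 2024, Lemma 9.1.9) and reproved below. One side of it is also used for temporal-difference updates by Tsitsiklis (2002) and Chen (2018). The bound places all the functions being averaged in one ball around the optimal cost, and this makes a separate study of the averaged operator unnecessary. The note contains the following:

1. A proof of the convergence theorem (Li et al., 2020, Theorem 4.1) directly from the assumptions, valid on every sample path and with a geometric rate (Theorem 4.1).
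2. A short proof of their general well-posedness result, their Theorem 3.2, on which the convergence theorem no longer depends (Theorem 3.1).
3. Convergence from any initial function without linearity, which contains their Corollary 4.2 (Theorem 4.2).

Section 2 fixes the model and the algorithm. Sections 3 and 4 treat well-posedness and convergence, and Section 5 sums up.

## 2. Preliminaries

The setting and the assumptions are those of Li et al. (2020).

### 2.1. Contractive models

Let $X$ be a set of states and $U(x)$ a nonempty set of controls for each $x\in X$. Let $\mathcal M=\prod_{x\in X}U(x)$ be the set of policies. Fix $v:X\to(0,\infty)$, and let $\mathcal B(X)$ be the Banach space of functions $J:X\to\mathbb R$ with
$$\|J\|=\sup_{x\in X}|J(x)|/v(x)<\infty .$$
Inequalities between functions are point-wise, so $\|J\|\le c$ means $|J|\le cv$. A real-valued mapping $H$ defines the operators
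$$(T_\mu J)(x)=H(x,\mu(x),J),\qquad (TJ)(x)=\inf_{\mu\in\mathcal M}(T_\mu J)(x).$$
The conditions below are required for all $J,J'\in\mathcal B(X)$ and $\mu\in\mathcal M$. The first is in force throughout.

**Assumption 2.1 (Well-posedness).** $T_\mu$ and $T$ map $\mathcal B(X)$ into itself.

**Assumption 2.2 (Uniform contraction).** $\|T_\mu J-T_\mu J'\|\le\alpha\|J-J'\|$, with a fixed $\alpha\in(0,1)$.

**Assumption 2.3 (Monotonicity).** If $J\le J'$, then $T_\mu J\le T_\mu J'$.

**Assumption 2.4 (Attainability).** Some policy $\nu$, depending on $J$, satisfies $T_\nu J=TJ$.

Taking the infimum over $\mu$ in $T_\mu J\le T_\mu J'+\alpha\|J-J'\|v$, and then exchanging $J$ and $J'$, shows that $T$ is an $\alpha$-contraction. By Banach's theorem it has a unique fixed point $J^*\in\mathcal B(X)$, and
$$\|TJ-J^*\|\le\alpha\|J-J^*\|.\tag{1}$$
No other outside result is used.

### 2.2. $\lambda$-PIR

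For $\lambda\in[0,1)$, the $\lambda$ operator is given by the point-wise series
$$T_\mu^{(\lambda)}J=(1-\lambda)\sum_{\ell\ge1}\lambda^{\ell-1}T_\mu^\ell J .$$

**Assumption 2.5 (Commutativeness).** $T_\mu T_\mu^{(\lambda)}J=T_\mu^{(\lambda)}T_\mu J$ for all $\mu\in\mathcal M$ and $J\in\mathcal B(X)$.

At iteration $k$, the algorithm picks $\mu^k$ with $T_{\mu^k}J_k=TJ_k$. It sets $J_{k+1}=T_{\mu^k}J_k$ with probability $p_k\in(0,1)$, and $J_{k+1}=T_{\mu^k}^{(\lambda)}J_k$ otherwise.

When $k$ is fixed, we write $\mu=\mu^k$ and $V_\ell=T_\mu^\ell J_k$, so that $V_0=J_k$ and $V_1=TJ_k$. For either outcome,
$$J_{k+1}=\sum_{\ell\ge1}w_\ell V_\ell,\qquad T_\mu J_{k+1}=\sum_{\ell\ge1}w_\ell V_{\ell+1},\tag{2}$$
with nonnegative weights of sum one. For a VI step, $w_1=1$. For a $\lambda$ step, $w_\ell=(1-\lambda)\lambda^{\ell-1}$, and the second equation is Assumption 2.5 written out.

## 3. Well-posedness of $T_\mu^{(\lambda)}$

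We first recover well-posedness in its general form, with state-dependent weights and without monotonicity. A reader interested only in Theorem 4.1 can skip this section.

**Theorem 3.1.** *Let Assumption 2.2 hold, and let $w_\ell(x)\ge0$ satisfy $\sum_{\ell\ge1}w_\ell(x)=1$ for each $x$. For $J\in\mathcal B(X)$, the series*
$$(T_\mu^{(w)}J)(x)=\sum_{\ell\ge1}w_\ell(x)(T_\mu^\ell J)(x)$$
*converges absolutely. It defines a contraction of $\mathcal B(X)$ into itself with modulus $\bar\alpha=\sup_x\sum_\ell w_\ell(x)\alpha^\ell\le\alpha$.*

**Proof.** Let $R=\max\{\|J\|,\ \|T_\mu0\|/(1-\alpha)\}$. If $\|F\|\le R$, then $\|T_\mu F\|\le\|T_\mu0\|+\alpha R\le R$. Hence $|T_\mu^\ell J|\le Rv$ for all $\ell$, so the series converges absolutely and $|T_\mu^{(w)}J|\le Rv$. Averaging the inequalities $|T_\mu^\ell J-T_\mu^\ell J'|\le\alpha^\ell\|J-J'\|v$ gives the modulus. ∎

The last step is the standard one; see Yu and Bertsekas (2012). Geometric weights give the modulus $\alpha(1-\lambda)/(1-\lambda\alpha)$ for $T_\mu^{(\lambda)}$.

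## 4. Convergence of $\lambda$-PIR

The following is the main theorem of Li et al. (2020), with a rate added.

**Theorem 4.1.** *Let Assumptions 2.2–2.5 hold, and let $J_0\in\mathcal B(X)$ satisfy $TJ_0\le J_0$. On every sample path of $\lambda$-PIR,*
$$\|J_{k+1}-J^*\|\le\alpha\|J_k-J^*\|,\qquad k\ge0 .$$
*In particular, $J_k\to J^*$ in norm with probability one.*

**Proof.** Suppose that $J_k\in\mathcal B(X)$ and $TJ_k\le J_k$. Then $V_1\le V_0$, so the sequence $V_\ell$ is nonincreasing by monotonicity. Also, $T^\ell J_k\le V_\ell$ holds for $\ell=0$ and implies $T^{\ell+1}J_k\le T_\mu T^\ell J_k\le V_{\ell+1}$. Therefore
$$T^\ell J_k\le V_\ell\le TJ_k,\qquad \ell\ge1.\tag{3}$$
By (1), both ends lie between the two functions $J^*\pm\alpha\|J_k-J^*\|v$, and hence so does $V_\ell$. The series in (2) thus converge absolutely, and the average $J_{k+1}$ lies between the same two functions. This gives $J_{k+1}\in\mathcal B(X)$ and the stated inequality. Finally,
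$$TJ_{k+1}\le T_\mu J_{k+1}=\sum_{\ell\ge1}w_\ell V_{\ell+1}\le\sum_{\ell\ge1}w_\ell V_\ell=J_{k+1},\tag{4}$$
which completes the induction. ∎

**Remark 4.1.** The use of commutativity to preserve $TJ_k\le J_k$, as in (4), is taken from Li et al. (2020); see also (Bertsekas, 2018, Section 4.3.3). The rest of their argument is replaced as follows.

| Task | Li et al. (2020), in their numbering | Here |
|---|---|---|
| The update exists | Lemma 3.1, by cases on the sign of the fixed point $J_\mu$ of $T_\mu$ | (3) |
| It belongs to $\mathcal B(X)$ | Theorem 3.2 and Corollary 3.3 | (3) |
| It is bounded below | $J_\mu$ as fixed point of $T_\mu^{(\lambda)}$, and the quoted inequality $J^*\le J_\mu$ | (3) |
| The error vanishes | Inductive comparison with the VI sequence $T^kJ_0$ | (3) |

Their Lemma 3.5, on the monotonicity of $T_\mu^{(\lambda)}$, is not needed either. The proof does not rederive these properties of $T_\mu^{(\lambda)}$ and $J_\mu$ in disguise. It uses Assumption 2.2 only through (1), so it remains valid when $T$ is a contraction and the individual $T_\mu$ are not.

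For an arbitrary $J_0$, the right side of (3) acquires a correction, which is offset by the decrease of the Bellman residual. Tracking this residual is a classical device for optimistic PI; see Canbolat and Rothblum (2013) and (Bertsekas, 2018, Section 2.5.1). Scherrer (2013) obtains geometric rates in this way for $\lambda$-PI in finite Markov decision problems. Here we combine the error and the residual into one quantity that contracts at each step.

**Theorem 4.2.** *Let Assumptions 2.2–2.5 hold, and let $J_0\in\mathcal B(X)$ be arbitrary. Put*
$$e_k=\|J_k-J^*\|,\qquad s_k=\frac{\|\max\{TJ_k-J_k,\,0\}\|}{1-\alpha}.$$
*On every sample path of $\lambda$-PIR, $e_{k+1}+s_{k+1}\le\alpha(e_k+s_k)$. Hence $\|J_k-J^*\|\le\alpha^k(e_0+s_0)$.*

**Proof.** The iterates belong to $\mathcal B(X)$ by Theorem 3.1. If $F\le G+cv$ with $F,G\in\mathcal B(X)$ and $c\ge0$, then monotonicity and contraction give
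$$T_\mu F\le T_\mu(G+cv)\le T_\mu G+\alpha cv .$$
Applying this $\ell$ times to $V_1\le V_0+(1-\alpha)s_kv$ yields
$$V_{\ell+1}-V_\ell\le(1-\alpha)\alpha^\ell s_kv.\tag{5}$$
The left inequality in (3) did not use $TJ_k\le J_k$. Together with the telescoped form of (5), it gives
$$T^\ell J_k\le V_\ell\le TJ_k+(\alpha-\alpha^\ell)s_kv,\qquad\ell\ge1 .$$
Let $\beta=\sum_\ell w_\ell\alpha^\ell\le\alpha$. Using (1) and averaging, we obtain
$$e_{k+1}\le\alpha e_k+(\alpha-\beta)s_k .$$
By (2) and (5),
$$TJ_{k+1}-J_{k+1}\le\sum_{\ell\ge1}w_\ell(V_{\ell+1}-V_\ell)\le(1-\alpha)\beta s_kv,$$
so $s_{k+1}\le\beta s_k$. Adding the two bounds proves the claim. ∎

Corollary 4.2 of Li et al. (2020) is the case in which $v=1$ and $H(x,u,J)=\int_X\big(g(x,u,y)+\alpha J(y)\big)\,d\mathbb P(y|x,u)$.

**Remark 4.2.** Both proofs use only the inequality $\le$ in the second equation of (2). This inequality is automatic when each $H(x,u,\cdot)$ is convex. To see it for a $\lambda$ step, apply Jensen's inequality to the finite averages $(1-\lambda^n)^{-1}\sum_{\ell=1}^n w_\ell V_\ell$. These tend to $J_{k+1}$ in norm because the $V_\ell$ are bounded in norm, and continuity of $T_\mu$ lets us pass to the limit. Convexity may therefore replace Assumption 2.5 in both theorems.

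## 5. Conclusions

The convergence theorem for $\lambda$-PIR with infinitely many policies follows from the two inequalities (3) and (4). The first gives existence of the update and reduction of the error together, and the second allows the step to be repeated. With the residual included, the same argument gives the rate of VI from every initial function, whatever the outcomes of the randomization.
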